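\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\txi}{\tilde{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\up}{\overline{\gamma}}
\newcommand{\lo}{\underline{\gamma}}

\title{\LARGE \bf Variational IQCs with Long Memory: An asymptotically exact,\\
dimension-free regret analysis of linear first-order algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

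\begin{abstract}
Jakob and Iannelli used variational Integral Quadratic Constraints (IQCs) to certify dynamic regret bounds for linear first-order algorithms on smooth, strongly convex losses. Their test is only sufficient. We show that the approach can be made exact when the worst case ranges over all dimensions and variation is measured on the whole space. The basis is an interpolation theorem that decides when finitely many oracle answers come from losses with prescribed function variation. It yields multipliers of Zames--Falb type whose first absolute moment is the coefficient of the function variation in the regret bound. For every unconstrained, linearly convergent algorithm with a reachable realization, multipliers of memory $N$ give the true trade-off between squared path length and function variation up to $\mathcal{O}(N^{-1/2})$. A second semidefinite program supplies matching worst-case losses. Exactness in the limit extends to projected algorithms that play their last projection and, without constraints, to bounds involving the gradient variation. Long memory is necessary: for Nesterov's method with condition number $\kappa\ge9$, the best coefficient that memory $N$ certifies for a bound in the function variation alone has order $\sqrt{\kappa}+\kappa^{3/4}/\sqrt{N}$.
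\end{abstract}

\section{INTRODUCTION}

In Online Convex Optimization (OCO), an algorithm commits to an action before it sees the current loss. Its dynamic regret compares it with the sequence of minimizers, and is bounded in terms of how fast the problem changes \cite{zinkevich,besbes}. For smooth, strongly convex losses, such bounds have mostly been derived one algorithm at a time \cite{mokhtari,zhang,zhao}. They cannot be read off from static rates, since momentum methods may diverge on changing losses \cite{madden}.

Jakob and Iannelli \cite{ji} automated this analysis. Following \cite{lessard}, they write the algorithm as a linear system in feedback with an oracle. They describe the oracle by a variational IQC \cite{jilpv} that links two consecutive rounds, and obtain a regret bound from a Linear Matrix Inequality (LMI). They propose to compare algorithms by the coefficients of this bound. Such a comparison needs a converse, because a large coefficient may be due to the algorithm or to the certificate.

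For static problems, converses are available. The interpolation theorem of Taylor, Hendrickx and Glineur \cite{thg} makes performance estimation \cite{drori} exact. Zames--Falb multipliers \cite{zf} give an exact stability test when the dimension is unrestricted \cite{kharitenko}. Performance estimation has also been applied to static regret \cite{weibel}, where the losses of different rounds are unrelated, and convex synthesis is available for modeled time variation \cite{bianchin}. Multiplier criteria that charge for variation go back to \cite{freedman}. We are not aware of an exact description of an oracle whose losses are coupled by a variation budget.

This paper gives such a description and derives the converse from it. Throughout, algorithms are linear, time-invariant and act identically on all coordinates. Worst cases range over all dimensions, and variation is measured on the whole space. We make three contributions.
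\begin{itemize}
\item We prove an interpolation theorem for losses with bounded function variation (Theorem~\ref{thm:interp}). It generates every valid quadratic inequality between oracle answers and variation budgets.
\item We construct LMIs whose values converge to the true regret coefficients of any unconstrained, linearly convergent algorithm with a reachable realization. They come with a rate and with computable lower bounds (Theorem~\ref{thm:main}). Versions without a rate cover projected algorithms that play their last projection and, without constraints, the gradient variation.
\item We determine the effect of memory for Nesterov's method (Theorem~\ref{thm:nesterov}). Its regret per unit of function variation has order $\sqrt\kappa$, but any fixed memory certifies only order $\kappa^{3/4}$.
\end{itemize}

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:iqc} characterizes the oracle. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ext} extends them, and Section~\ref{sec:end} concludes.

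\textbf{Notation.} Points of $\R^d$ are rows, and signals are matrices with $d$ columns and the Frobenius norm. A quadratic form in a signal is a linear combination of inner products of its rows. We write $\|\zeta\|_P^2=\mathrm{tr}(\zeta^\top P\zeta)$ for any symmetric $P$, and $\zeta_{s:t}$ for the stack of $\zeta_s,\dots,\zeta_t$. The vector of ones is $1_p$. We fix $0<m<L$ and put $\kappa=L/m$ and $\sigma=mL/(L-m)$. The class of $m$-strongly convex, $L$-smooth functions is $\cF$.

\section{Problem Setup}\label{sec:setup}

\subsection{Regret and variation}

Until Section~\ref{sec:ext} there are no constraints. Let $f_1,\dots,f_T\in\cF$ have minimizers $x_t^\star$. The actions $x_t$ incur the regret $\cR_T=\sum_{t=1}^T(f_t(x_t)-f_t(x_t^\star))$. With $\Delta_t=x_t^\star-x_{t+1}^\star$, the squared path length, function variation and gradient variation are
\begin{gather*}
\cS_T=\sum_{t<T}\|\Delta_t\|^2,\qquad
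\cV_T=\sum_{t<T}\sup_{\R^d}|f_{t+1}-f_t|,\\
\cG_T=\sum_{t<T}\sup_{\R^d}\|\nabla f_{t+1}-\nabla f_t\|^2 .
\end{gather*}
If $\sup|f_s-f_t|\le v$, then
\begin{equation}\label{eq:dom}
\|x_s^\star-x_t^\star\|^2\le 2v/m,\qquad \sup\|\nabla f_s-\nabla f_t\|^2\le 2Lv .
\end{equation}
The first bound follows from strong convexity, and the second from one gradient step on $\pm(f_s-f_t)$. Thus $\cV_T$ controls both other measures. We postpone $\cG_T$ to Section~\ref{sec:ext}. Table~\ref{tab} summarizes the results.

\begin{table}
\centering
\caption{Regret certificates for linear algorithms. See the statements for their assumptions.}\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
Ref. & Projections & Measures & Guarantee\\
\midrule
\cite{ji} & yes & $\cS_T,\cG_T,\cV_T$ & sufficient\\
\midrule
Thm.~\ref{thm:main} & no & $\cS_T,\cV_T$ & exact up to $\mathcal O(N^{-1/2})$\\
Thm.~\ref{thm:proj} & yes & $\cS_T,\cV_T$ on $\R^d$ & exact in the limit\\
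Prop.~\ref{prop:grad} & no & $\cS_T,\cG_T,\cV_T$ & exact in the limit\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Linear first-order algorithms}

As in \cite{ji}, an algorithm with $p$ queries per round is a system
\begin{equation}\label{eq:alg}
\xi_{t+1}=A\xi_t+Bu_t,\quad y_t=C\xi_t+Du_t,\quad u_t^i=\nabla f_t(y_t^i).
\end{equation}
Here $\xi_t\in\R^{n\times d}$, and $y_t^i,u_t^i$ are the rows of $y_t,u_t\in\R^{p\times d}$. The matrices do not depend on $d$, the matrix $D$ is strictly lower triangular, and the action is $x_t=y_t^1$.

\begin{assumption}\label{as:fix}
There is $U\in\R^{n\times 1}$ with $AU=U$ and $CU=1_p$. On the constant loss $\frac m2\|x\|^2$, the state tends to zero from every initial state.
\end{assumption}

The error $\txi_t=\xi_t-Ux_t^\star$ then satisfies
\begin{equation}\label{eq:err}
\txi_{t+1}=A\txi_t+Bu_t+U\Delta_t ,
\end{equation}
and $y_t-1_px_t^\star=C\txi_t+Du_t$. A run starts \emph{from rest} if its first error is zero.

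\begin{assumption}\label{as:reach}
Some run from rest, with any $d$ and any losses in $\cF$, reaches an error of rank $n$.
\end{assumption}

This reachability condition excludes redundant states. It is automatic for $n=1$, as in multi-step gradient descent. For $p=1$ it holds if $(A,B)$ is controllable, because translates of $\frac m2\|x\|^2$ can return any sequence of gradients.

The algorithm \emph{converges linearly} if there are $c$ and $\rho<1$ with $\|\txi_{t+1}\|\le c\rho^t\|\txi_1\|$ for every $d$, every constant loss in $\cF$ and every initial state.

\begin{example}\label{ex:nm}
The online Nesterov method is
\[
x_t=a_t+\beta(a_t-a_{t-1}),\qquad a_{t+1}=x_t-\nabla f_t(x_t)/L,
\]
with $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Its realization with state $(a_t,a_{t-1})$ is controllable and satisfies both assumptions.
\end{example}

We number the coefficients as in \cite{ji} and study the bound
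\begin{equation}\label{eq:bound}
\cR_T\le\gamma_1\cS_T+\gamma_3\cV_T+\mu\|\txi_1\|^2 .
\end{equation}
Fix $\gamma_1\ge0$. Let $\gamma^\star$ be the infimum of all $\gamma_3\ge0$ for which some $\mu$ makes \eqref{eq:bound} true for all $d$, $T$, $\xi_1$ and all losses with $\cV_T<\infty$. The map $\gamma_1\mapsto\gamma^\star$ is the algorithm's true trade-off curve. Its definition involves no proof technique.

\section{IQCs for time-varying losses}\label{sec:iqc}

\subsection{Interpolation under a variation budget}

A \emph{datum} $a=(t_a,x_a,u_a,w_a)$ consists of a round, a point, a gradient and a value. For two data, define
\begin{multline*}
Q(a,b)=\ip{u_b}{x_a-x_b}+\tfrac1{2L}\|u_a-u_b\|^2\\
+\tfrac\sigma2\|x_a-x_b-\tfrac1L(u_a-u_b)\|^2 .
\end{multline*}
Given budgets $v_t\ge0$, let $V(s,t)=V(t,s)=\sum_{s\le\tau<t}v_\tau$ for $s\le t$.

\begin{theorem}\label{thm:interp}
For a finite set of data, the following are equivalent.
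\begin{itemize}
\item[(a)] There are $f_t\in\cF$ with $\sup|f_{t+1}-f_t|\le v_t$ for all $t$, such that $f_{t_a}(x_a)=w_a$ and $\nabla f_{t_a}(x_a)=u_a$ for all $a$.
\item[(b)] For all data $a,b$,
\begin{equation}\label{eq:interp}
w_a-w_b+V(t_a,t_b)\ge Q(a,b).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
The paraboloids of curvature $L$ and $m$ that match the datum $a$ are
\[
\overline p_a=\overline w_a+\tfrac L2\|\cdot-\overline x_a\|^2,\qquad
\underline p_a=\underline w_a+\tfrac m2\|\cdot-\underline x_a\|^2 .
\]
Here $\overline x_a=x_a-u_a/L$ and $\overline w_a=w_a-\|u_a\|^2/(2L)$, and $\underline x_a,\underline w_a$ are defined with $m$ in place of $L$. Since $1/\sigma=1/m-1/L$, expanding the square shows that \eqref{eq:interp} is the same as
\begin{equation}\label{eq:para}
\overline w_a-\underline w_b+V(t_a,t_b)\ge\tfrac\sigma2\|\overline x_a-\underline x_b\|^2 .
\end{equation}

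Under (a), we have
\[
\overline p_a\ge f_{t_a}\ge f_{t_b}-V(t_a,t_b)\ge\underline p_b-V(t_a,t_b).
\]
Evaluating at $(L\overline x_a-m\underline x_b)/(L-m)$ gives \eqref{eq:para}.

Under (b), define
\begin{align*}
F_t(y)&=\max_b\bigl\{\underline w_b-V(t,t_b)+\tfrac\sigma2\|y-\underline x_b\|^2\bigr\},\\
f_t(x)&=\min_y\bigl\{F_t(y)+\tfrac L2\|x-y\|^2\bigr\}.
\end{align*}
The function $F_t$ is $\sigma$-strongly convex. Hence the conjugate $F_t^*+\|\cdot\|^2/(2L)$ of $f_t$ is $1/L$-strongly convex and $1/m$-smooth, so $f_t\in\cF$. Every term in the maximum changes by at most $v_t$ from $t$ to $t+1$, and therefore so do $F_t$ and $f_t$.

Keeping only $b=a$ gives $f_{t_a}\ge\underline p_a$. By \eqref{eq:para}, $F_{t_a}(\overline x_a)\le\overline w_a$, which gives $f_{t_a}\le\overline p_a$. Both paraboloids have value $w_a$ and gradient $u_a$ at $x_a$, so $f_{t_a}$ does too.
\end{proof}

With zero budgets this is the theorem of \cite{thg}, and the construction resembles that of \cite{droritaylor}. The new step is to lower each paraboloid by the budget that separates it from the current round. We can now list all variational inequalities of quadratic type.

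\begin{corollary}\label{cor:all}
Fix the rounds of finitely many data. Let $\Theta$ be a quadratic form in their points and gradients plus a linear function of their values and the budgets. Then $\Theta\ge0$ holds whenever (a) holds, in all dimensions, if and only if $\Theta$ is a positive semidefinite quadratic form plus a nonnegative combination of the budgets and the slacks in \eqref{eq:interp}.
\end{corollary}

\begin{proof}
Sufficiency is clear. By Theorem~\ref{thm:interp}, the hypothesis says that a linear function of the Gram matrix, values and budgets is nonnegative subject to $v_t\ge0$ and to \eqref{eq:interp} for $a\ne b$. These constraints are strict for $v_t=1$ and data taken from $\frac{m+L}4\|x\|^2$ at distinct points. Lagrange duality under Slater's condition gives the representation.
\end{proof}

\subsection{Variational IQCs with memory}

Round $t$ of a run produces the data $(t,i)$, $0\le i\le p$. The index $i\ge1$ stands for the query $y_t^i$, and $i=0$ for the minimizer with gradient zero. Write $w_t^i$ for their values and stack
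\[
\zeta_t=(\txi_t,u_t,\Delta_t).
\]
Then $Q_k^{ij}[t]:=Q((t,i),(t+k,j))$ is a quadratic form in the $\zeta_\tau$ with $\tau$ between $t$ and $t+k$. Its coefficients do not depend on $t$.

A \emph{multiplier of memory $N\ge1$} is a family $\lambda_k^{ij}\ge0$, with $0\le i,j\le p$ and $|k|\le N$, such that
\begin{equation}\label{eq:bal}
\sum_{j,k}(\lambda_k^{ij}-\lambda_k^{ji})=
\begin{cases}1,&i=0,\\-1,&i=1,\\0,&i>1,\end{cases}
\qquad\sum_{i,j,k}k\lambda_k^{ij}=0 .
\end{equation}
Its \emph{price} is the first absolute moment $\sum_{i,j,k}|k|\lambda_k^{ij}$. The sequences $\lambda^{ij}$ with $i,j\ge1$ play the role of causal and anticausal Zames--Falb coefficients. The others involve the minimizers of different rounds.

We \emph{pad} a run of $T$ rounds by continuing it with $f_t=f_T$ for $t>T$, and by setting $f_t=f_1$ and $\zeta_t=0$ for $t\le0$. All padded data are true oracle answers. Equation \eqref{eq:err} can fail only at $t=0$, where its residual is $\txi_1$.

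\begin{proposition}\label{prop:viqc}
Let $\lambda$ have price at most $\gamma_3$. If $\cV_T<\infty$ and the padded signal $\zeta$ is square summable, then
\[
\sum_{t\in\mathbb Z}\sum_{i,j,k}\lambda_k^{ij}Q_k^{ij}[t]\le\gamma_3\cV_T-\cR_T .
\]
\end{proposition}

\begin{proof}
By smoothness, $\Phi^i=\sum_t(w_t^i-w_t^0)$ is finite. Sum \eqref{eq:interp} over $t$. Each budget is counted $|k|$ times, so
\[
\sum_tQ_k^{ij}[t]\le\Phi^i-\Phi^j-k(w_T^0-w_1^0)+|k|\cV_T .
\]
Multiply by $\lambda_k^{ij}$, add, and use \eqref{eq:bal}, $\Phi^0=0$ and $\Phi^1\ge\cR_T$.
\end{proof}

Each use of \eqref{eq:interp} compares the losses at a single point. The proposition, and the upper bounds that follow from it, therefore remain true if $\cV_T$ is measured only on a set containing these points.

\section{Main results}\label{sec:main}

\subsection{An exact hierarchy of regret certificates}

On the window of rounds $0,\dots,N$, write $Q_k^{ij}$ for $Q_k^{ij}[\max\{0,-k\}]$. We seek a multiplier $\lambda$, a number $\mu\ge0$ and a symmetric matrix $P$ such that
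\begin{multline}\label{eq:lmi}
\|\zeta_{1:N}\|_P^2-\|\zeta_{0:N-1}\|_P^2-\sum_{i,j,k}\lambda_k^{ij}Q_k^{ij}-\gamma_1\|\Delta_0\|^2\\
-\mu\|\txi_1-A\txi_0-Bu_0-U\Delta_0\|^2<0
\end{multline}
for all $\zeta_{0:N}\ne0$. It suffices to check $d=1$, so this is an LMI of size $(N+1)(n+p+1)$. The storage function on a window follows the lifting approach of \cite{vanscoy}. Let $\up_N$ be the infimum of the price over all solutions, with $\up_N=\infty$ if there is none.

For lower bounds, define
\[
\lo_T=\sup\{\cR_T-\gamma_1\cS_T:\ \txi_1=0,\ \cV_T\le1,\ d\ge1\}.
\]
This number is nonnegative and nondecreasing in $T$. By Theorem~\ref{thm:interp}, it is the value of a semidefinite program. The variables are the Gram matrix of all $u_t$ and $\Delta_t$, the values and the budgets. The constraints are \eqref{eq:interp}, $v_t\ge0$ and $\sum_tv_t\le1$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:fix} hold and fix $\gamma_1\ge0$.
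\begin{itemize}
\item[(i)] If \eqref{eq:lmi} holds with price at most $\gamma_3$, then the algorithm converges linearly and satisfies \eqref{eq:bound}.
\item[(ii)] If the algorithm converges linearly and satisfies Assumption~\ref{as:reach}, there are $K$ and $c$ such that, for all $N\ge K$,
\begin{equation}\label{eq:sandwich}
\lo_{N+K}\le\gamma^\star\le\up_N\le\lo_{N+K}+\frac c{\sqrt N}<\infty .
\end{equation}
The constants depend only on the algorithm, $m$, $L$ and $\gamma_1$.
\end{itemize}
\end{theorem}

The proof turns infeasibility of the LMI into a bad run, as \cite{kharitenko} does for static stability. A \emph{stationary window} consists of the following.
\begin{itemize}
\item Signals $\zeta_{0:N}\ne0$ that obey \eqref{eq:err} for $0\le t<N$, and for which $\zeta_s\zeta_t^\top$ depends only on $s-t$.
\item Numbers $\phi^0=0,\phi^1,\dots,\phi^p,\delta$ and $v\ge0$ with
\begin{equation}\label{eq:stat}
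\phi^i-\phi^j-k\delta+|k|v\ge Q_k^{ij}\quad\text{for all }i,j,\ |k|\le N .
\end{equation}
\end{itemize}
Put $x_0^\star=0$ and $w_t^i=\phi^i+t\delta$. By Theorem~\ref{thm:interp}, a stationary window is a true run of $N+1$ rounds with all budgets equal to $v$. Every round has regret $\phi^1$. The cases $i=j=0$ of \eqref{eq:stat} give
\begin{equation}\label{eq:drift}
\tfrac\sigma2\|x_t^\star\|^2+t|\delta|\le tv,\qquad 0\le t\le N .
\end{equation}

\begin{lemma}\label{lem:alt}
Let $\gamma_3\ge0$. The LMI \eqref{eq:lmi} has no solution of price at most $\gamma_3$ if and only if some stationary window satisfies
\begin{equation}\label{eq:bad}
\phi^1\ge\gamma_1\|\Delta_0\|^2+\gamma_3v .
\end{equation}
\end{lemma}

\begin{proof}
Evaluate a solution of \eqref{eq:lmi} on a stationary window. The terms with $P$ and $\mu$ vanish, and \eqref{eq:bal} and \eqref{eq:stat} give $\sum\lambda_k^{ij}Q_k^{ij}\le\gamma_3v-\phi^1$. This excludes \eqref{eq:bad}.

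Suppose there is no solution. The matrices on the left of \eqref{eq:lmi}, for prices at most $\gamma_3$, form a convex set disjoint from the open cone of negative definite matrices. Separation gives a nonzero $Z\succeq0$ whose inner product with all of them is nonnegative. Factor $Z=\zeta_{0:N}\zeta_{0:N}^\top$.

Since $P$ is free, $Z$ is block Toeplitz. Since $\mu$ is unbounded, \eqref{eq:err} holds at $t=0$, hence at all $t<N$. Finally, $\sum\lambda_k^{ij}Q_k^{ij}\le-\gamma_1\|\Delta_0\|^2$ for every multiplier of price at most $\gamma_3$. Maximizing the left side is a linear program, which is feasible because $\lambda_0^{01}=1$ alone is a multiplier. Its dual minimizes $\gamma_3v-\phi^1$ subject to \eqref{eq:stat} and $v\ge0$. A dual optimum satisfies \eqref{eq:bad}.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}.}
(i) The left side of \eqref{eq:lmi} is at most $-\epsilon\|\zeta_0\|^2$ for some $\epsilon>0$. Sum it over all windows of a square summable padded run. The storage terms telescope, and Proposition~\ref{prop:viqc} yields
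\begin{equation}\label{eq:strong}
\cR_T+\epsilon\sum_{t\ge1}\|\zeta_t\|^2\le\gamma_1\cS_T+\gamma_3\cV_T+\mu\|\txi_1\|^2 .
\end{equation}
Appendix~A deduces linear convergence from \eqref{eq:strong}. Hence every padded run is square summable, and \eqref{eq:bound} follows.

(ii) The first inequality holds by definition and the second by (i). For the rest we may assume $\up_N>0$. Take $0\le\gamma_3<\up_N$ and a stationary window satisfying \eqref{eq:bad}. We turn it into a run from rest. Below, $c$ denotes constants independent of $N$, $\gamma_3$ and the window.

\emph{Step 1: the budget controls the window.} Choose $K$ so that $K$ rounds on a constant loss halve the error. Compare the window with the run on the constant loss $f_0$ from the same state. By \eqref{eq:dom}, the oracles and the minimizers differ by at most $c\sqrt v$ during these rounds. Each round consists of finitely many Lipschitz operations, so
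\[
\|\txi_K\|\le\tfrac12\|\txi_0\|+c\sqrt v .
\]
Stationarity gives $\|\txi_K\|=\|\txi_0\|$, hence $\|\txi_t\|^2\le cv$ for all $t$. Smoothness and \eqref{eq:dom} then bound $\|u_t\|^2$, $\phi^i$ and $\|\Delta_t\|^2$ by $cv$. In particular $v>0$.

The scaling $f\mapsto\theta^2f(\cdot/\theta)$ preserves $\cF$, so we normalize $v=1$. Now \eqref{eq:bad} gives $\gamma_3\le c$, and thus $\up_N\le c$.

\emph{Step 2: reaching the first state.} Number the run of Assumption~\ref{as:reach} so that it starts in round $-K_0$ and has an error $E$ of rank $n$ in round $0$. Translate it so that its minimizer in round $0$ is zero. By Step~1, scaling it by a constant ensures $EE^\top\succeq\txi_0\txi_0^\top$. Write the difference as $\eta\eta^\top$.

The matrices $E$ and $[\txi_0\ \eta]$ have the same Gram matrix. After appending zero columns, they differ by an orthogonal change of coordinates, which we apply to this preliminary run. In all added coordinates, we extend the losses of both runs by $\frac m2\|\cdot\|^2$.

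The rounds $-K_0,\dots,-1$ followed by the extended window now form one run from rest, of length $T=N+K_0+1$. Its regret is at least $N\phi^1$, and $\cS_T\le N\|\Delta_0\|^2+c$. Therefore
\begin{equation}\label{eq:excess}
\cR_T-\gamma_1\cS_T\ge N\gamma_3-c .
\end{equation}
Its variation up to round $0$ may be infinite.

\emph{Step 3: repairing the variation.} Add constants so that the losses of the negative rounds have minimum zero. All their data are then bounded by $c$. In round $t\ge0$, the gradients are bounded by $c$, the points lie within $c$ of $x_t^\star$, and the values lie within $c$ of $t\delta$. In the added coordinates this uses Assumption~\ref{as:fix}.

Let $\varepsilon=N^{-1/2}$. Choose the budgets $v_t=1+\varepsilon$ for $t\ge0$ and $v_t=c'/\varepsilon$ for $t<0$, with a large constant $c'$. We check \eqref{eq:para}. It holds for two data of the same round and for two data of the window, since these come from losses that obey the budgets. For two different negative rounds it holds because the data are bounded.

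For a negative round and a round $t\ge0$, in either order, the required budget is at most
\[
\tfrac\sigma2(\|x_t^\star\|+c)^2+t|\delta|+c\le(1+\varepsilon)t+c'/\varepsilon ,
\]
by \eqref{eq:drift} and Young's inequality. This budget is available.

Theorem~\ref{thm:interp} now provides losses with the same run, minimizers and regret, and with $\cV_T\le N+c\sqrt N$. Rescaling and using \eqref{eq:excess} and $\gamma_3\le c$, we obtain $\lo_T\ge\gamma_3-c/\sqrt N$. Enlarge $K$ to at least $K_0+1$ and let $\gamma_3\uparrow\up_N$. \hfill$\blacksquare$

Under the assumptions of (ii), every valid bound \eqref{eq:bound} thus has an LMI proof, up to an arbitrarily small increase of $\gamma_3$ and a change of $\mu$. The two programs also give a stopping rule: increase $N$ until their values are close. The lower program returns explicit losses through Theorem~\ref{thm:interp}.

\subsection{The memory needed to certify acceleration}

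On a constant loss, memory one certifies the accelerated rate of Nesterov's method \cite{lessard,hu}. For regret this fails by a power of $\kappa$.

\begin{theorem}\label{thm:nesterov}
Consider Example~\ref{ex:nm} with $\kappa\ge9$ and $\gamma_1=0$. For $N\ge1$ and $M=\min\{N,\lfloor\sqrt\kappa\rfloor\}$,
\[
\frac{\kappa^{3/4}}{42\sqrt M}\le\up_N\le\frac{13\,\kappa^{3/4}}{\sqrt M}.
\]
Consequently $\sqrt\kappa/42\le\gamma^\star\le16\sqrt\kappa$.
\end{theorem}

\begin{proof}
Normalize $L=1$, so that $m=1/\kappa$. Then $\beta\ge\frac12$, $1-\beta\le2\sqrt m$ and $\sigma\le\frac98m$. The velocity $b_t=a_t-a_{t-1}$ is a linear function of $\txi_t$, and $b_{t+1}=\beta b_t-u_t$.

\emph{Upper bound.} Take any stationary window. Since $x_0-x_1=u_0-u_1-b_2$, stationarity gives
\begin{align*}
Q_1^{11}&\ge\ip{u_1}{x_0-x_1}+\tfrac12\|u_0-u_1\|^2=-\ip{u_0}{b_1}\\
&=\tfrac12\|u_0\|^2+\tfrac12(1-\beta^2)\|b_0\|^2 .
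\end{align*}
By \eqref{eq:stat} and \eqref{eq:drift}, $Q_1^{11}\le2v$. As $1-\beta^2=4\sqrt\kappa/(\sqrt\kappa+1)^2$, we get $\|b_0\|^2\le2\sqrt\kappa\,v$.

Put $e_t=x_t-\frac1M\sum_{k=0}^{M-1}x_{t+k}^\star$ for $t=0,1$. We have $f_0(x_k^\star)\le f_0(x_0^\star)+2kv$. Averaging and using strong convexity gives
\[
\phi^1\le Mv+\ip{u_0}{e_0}-\tfrac m2\|e_0\|^2 .
\]
Stationarity gives $\ip{b_0}{e_0}=\ip{b_1}{e_1}$, so
\[
\ip{u_0}{e_0}=-(1-\beta)\ip{b_0}{e_0}+\ip{b_1}{e_1-e_0}.
\]
The first term is at most $2\|b_0\|^2+\frac m2\|e_0\|^2$. Also $e_1-e_0=(1+\beta)b_1-\beta b_0-x_M^\star/M$, whose norm is at most $3\|b_0\|+\sqrt{2\kappa v/M}$ by \eqref{eq:drift}. Altogether,
\[
\phi^1\le\bigl(11\sqrt\kappa+2\kappa^{3/4}/\sqrt M\bigr)v\le13\kappa^{3/4}v/\sqrt M .
\]
If $v=0$, then $b_t$, $\phi^1$ and $\Delta_t$ vanish, and so does the window. Hence $v>0$, and Lemma~\ref{lem:alt} gives the upper bound.

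\emph{Lower bound.} Identify $\R^2$ with $\mathbb C$. Choose $|z|=1$ so that $\Omega=|1-z|$ satisfies $\Omega^2=m^{3/4}/\sqrt M$. Note that $\Omega^2\ge m$. Set
\begin{gather*}
u_t=mz^t,\qquad a_{t+1}=Yz^t,\qquad x_t^\star=Xz^t,\\
Y=\frac{-m}{(1-\bar z)(1-\beta\bar z)},\qquad X=Y+m-1 .
\end{gather*}
These signals are stationary and obey the recursion, with $x_t-x_t^\star=z^t$. Take $\phi^1=m/2$ and $\delta=0$. Both lower paraboloids of round $t$ have vertex $x_t^\star$ and height zero. By \eqref{eq:para}, condition \eqref{eq:stat} holds if, for $|k|\le N$,
\begin{equation}\label{eq:rot}
|k|v\ge\tfrac\sigma2|X|^2|1-z^k|^2+m\,|\mathrm{Re}(X(1-z^k))| .
\end{equation}

Since $|1-\beta z|^2\ge\beta\Omega^2$, we have $|Y|^2\le2m^2/\Omega^4\le2$ and $|X|\le1+\sqrt2$. The right side of \eqref{eq:rot} is therefore at most
\[
5m|1-z^k|^2+m|k|\Omega\,|\mathrm{Im}\,Y| .
\]
The imaginary part of $(1-\bar z)(1-\beta\bar z)$ is $(1-\beta+\beta\Omega^2)\,\mathrm{Im}\,z$. This gives $\Omega|\mathrm{Im}\,Y|\le4m^{3/2}/\Omega^2+2m$.

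Next, $|1-z^k|^2\le3|k|M\Omega^2$ for $|k|\le N$. For $|k|\le M$ this follows from $|1-z^k|\le|k|\Omega$. Otherwise $M=\lfloor\sqrt\kappa\rfloor$, so $M\Omega\ge\frac34$, and we use $|1-z^k|^2\le2|k|\Omega$.

Thus $v=21m^{7/4}\sqrt M$ satisfies \eqref{eq:rot}. Lemma~\ref{lem:alt} gives $\up_N\ge\phi^1/v$, which is the lower bound. The claim on $\gamma^\star$ follows from Theorem~\ref{thm:main} as $N\to\infty$.
\end{proof}

The order $\sqrt\kappa$ agrees with the known error accumulation of accelerated methods under inexact oracles \cite{devolder}. The theorem shows that memory of order $\sqrt\kappa$ is necessary and sufficient to certify it. The reason is visible in \eqref{eq:drift}. At variation $v$ per round, the minimizer can move only $\mathcal O(\sqrt{tv/m})$ in $t$ rounds, and a short window cannot enforce this for large $t$. Other quadratic inequalities on the data of the same window do not help, because the obstruction is a true run on that window.

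\section{Extension to projections and gradient variation}\label{sec:ext}

\subsection{Projected algorithms}

Let $x_t^\star$ minimize $f_t$ over a nonempty closed convex set $\cX$. As in \cite{ji}, some channels of \eqref{eq:alg} are now \emph{cone channels}, with $u_t^i\in\mathcal N_\cX(y_t^i)$. Let $\iota\in\R^{p\times1}$ equal $1$ on gradient channels and $-1$ on cone channels.

\begin{assumption}\label{as:proj}
There is $U$ with $AU=U$ and $CU=1_p$, and $B\iota=0$, $D\iota=0$. The matrix $D$ is lower triangular, with $D_{ii}=0$ on gradient channels and $D_{ii}<0$ on cone channels. Channel $1$ is a gradient channel, channel $p$ is a cone channel, and $x_{t+1}=y_t^p$ identically in $(\xi_t,u_t)$.
\end{assumption}

Each cone channel thus computes a projection, and the last projection is played. Projected multi-step gradient descent is an example. Since $x_1$ is arbitrary, we count regret from round $2$. The definitions of $\gamma^\star$ and of linear convergence now range over all $\cX$ as well. We still measure $\cV_T$ on $\R^d$, whereas \cite{ji} measures it on $\cX$.

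It is convenient to allow any closed proper convex $h$ in place of the indicator of $\cX$, with losses $f_t+h$. Put $g_t=\nabla f_t(x_t^\star)$ and
\[
\zeta_t=(\txi_t,\ u_t-\iota g_t,\ \Delta_t,\ g_{t+1}-g_t).
\]
Equation \eqref{eq:err} holds with $u_t-\iota g_t$ in place of $u_t$. Each oracle has its own data, and primes mark those of $h$. The datum of index $0$ sits at $x_t^\star$, with gradient $g_t$ for $f_t$ and subgradient $-g_t$ for $h$. The data of $h$ satisfy
\[
w_a'-w_b'\ge Q'(a,b):=\ip{u_b}{x_a-x_b}.
\]
Conversely, a maximum of affine functions interpolates any finite data with this property.

The vector $g_t$ need not be small, so we remove it from the inequalities. Choose numbers $W_t$ with $W_{t+1}-W_t=-\ip{g_t}{\Delta_t}$. For a datum $a$ of round $t$, put $\ell_a=W_t+\ip{g_t}{x_a-x_t^\star}$. Substitute
\begin{align*}
w_a&\leftarrow w_a-\ell_a,& Q(a,b)&\leftarrow Q(a,b)-\ell_a+\ell_b,\\
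w_a'&\leftarrow w_a'+\ell_a,& Q'(a,b)&\leftarrow Q'(a,b)+\ell_a-\ell_b .
\end{align*}
The interpolation conditions keep their form. For fixed $\zeta$, the new $Q,Q'$ are unchanged when one vector is added to all $g_t$. They are therefore shift-invariant quadratic forms in $\zeta$. Since $x_{t+1}=y_t^p$, the regret of round $t+1$ equals
\begin{equation}\label{eq:reg}
w_{t+1}^1-w_{t+1}^0+w_t'^{\,p}-w_{t+1}'^{\,0}+\varrho_t,
\end{equation}
where $\varrho_t=\ip{g_{t+1}-g_t}{x_{t+1}-x_{t+1}^\star}$.

Let $\lambda$ be a multiplier on the data of $f_t$. Let $\lambda'\ge0$ be a family on the data of $h$ that satisfies the first part of \eqref{eq:bal} with channel $p$ in the role of channel $1$, and $\sum k\lambda_k'^{ij}=-1$. It carries no price. Add
\[
\varrho_0-\sum_{i,j,k}\lambda_k'^{ij}Q_k'^{ij}
\]
to the left of \eqref{eq:lmi}, and define $\up_N$ by the resulting LMI.

\begin{theorem}\label{thm:proj}
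Let Assumption~\ref{as:proj} hold and let the algorithm converge linearly. Every solution of this LMI with price at most $\gamma_3$ proves \eqref{eq:bound}, and $\up_N\to\gamma^\star$ as $N\to\infty$.
\end{theorem}

\begin{proof}
After the substitution, $w_t^i-w_t^0$ and $w_t'^{\,i}-w_t'^{\,0}$ are Bregman distances. They lie between $0$ and $\ip{u_t^i-\iota_ig_t}{y_t^i-x_t^\star}$, so they are summable along a padded run. The computation in Proposition~\ref{prop:viqc} shows that $\sum_t(\sum\lambda Q+\sum\lambda'Q'-\varrho_t)$ is at most $\gamma_3\cV_T$ minus the sum of \eqref{eq:reg} over $t\in\mathbb Z$. The terms \eqref{eq:reg} with $t\le0$ or $t\ge T$ are nonnegative. Summing the LMI gives \eqref{eq:bound}.

For the converse, let \eqref{eq:bound} hold with coefficients $\gamma_1,\gamma_3',\mu'$. Suppose the LMI has no solution of price at most $\gamma_3$, where $\gamma_3>\gamma_3'$. Repeat the proof of Lemma~\ref{lem:alt} with one linear program per oracle. The program for $h$ is feasible with $\lambda_{-1}'^{0p}=1$. Its dual minimizes $\delta'-\phi'^p$ subject to \eqref{eq:stat} for $Q'$ with zero budget.

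Set $g_0=0$, undo the substitution and interpolate. We obtain a stationary run on losses $f_t+h$, where $h$ is a finite maximum of affine functions. By \eqref{eq:reg}, each of the rounds $1,\dots,N$ has regret
\[
\phi^1+\phi'^p-\delta'+\varrho_0\ge\gamma_1\|\Delta_0\|^2+\gamma_3v .
\]
By Appendix~B, both the assumed regret bound and linear convergence hold for such $h$. Proximal maps are nonexpansive and \eqref{eq:dom} still holds, so Step~1 above gives $\|\zeta_0\|^2\le cv$ for $N\ge K$. In particular $v>0$. The assumed bound now yields $N(\gamma_3-\gamma_3')v\le\mu'cv$, which fails for large $N$.
\end{proof}

\subsection{Gradient variation}

We return to $\cX=\R^d$ and consider the full form of the bound in \cite{ji}:
\begin{equation}\label{eq:three}
\cR_T\le\gamma_1\cS_T+\gamma_2\cG_T+\gamma_3\cV_T+\mu\|\txi_1\|^2 .
\end{equation}
We do not know a finite interpolation theorem for $\cG_T$. Additional evaluation points, used only in the analysis, can replace it.

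A \emph{probe} is an extra channel $i$. Its point is $x_t^\star$ plus a fixed finite rational combination of rows of $\zeta_{t+k}$, $k\in\mathbb Z$, and of time-shifted gradients of earlier probes. Each probe is added together with a twin channel $i'$, defined by $y_{t+1}^{i'}=y_t^i$. Twins count as earlier probes in later steps.

A \emph{probed LMI} is \eqref{eq:lmi} with finitely many such channels. Their gradients are appended to $\zeta_t$, and the window is lengthened to contain all variables that occur. From the left side we subtract $\sum_i\theta_i\|u_1^{i'}-u_0^i\|^2$, where $\theta_i\ge0$ and $\sum_i\theta_i\le\gamma_2$.

\begin{proposition}\label{prop:grad}
Let Assumption~\ref{as:fix} hold and let the algorithm converge linearly. A feasible probed LMI with price at most $\gamma_3$ proves \eqref{eq:three}. Conversely, suppose \eqref{eq:three} holds with nonnegative coefficients for all $d,T,\xi_1$ and all losses with $\cV_T<\infty$. Then for every $\varepsilon>0$, some probed LMI is feasible with $(\gamma_1,\gamma_2+\varepsilon,\gamma_3+\varepsilon)$.
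\end{proposition}

\begin{proof}
The first claim follows as in Theorem~\ref{thm:main}, since the new terms sum to at most $\gamma_2\cG_T$.

For the second, list the probes so that every admissible combination eventually occurs. Suppose the LMI with the first $J$ probes and memory $J$ is infeasible for every $J$. The proof of Lemma~\ref{lem:alt} gives stationary signals satisfying \eqref{eq:stat} and a number $g\ge\max_i\|u_1^{i'}-u_0^i\|^2$ with
\[
\phi^1\ge\gamma_1\|\Delta_0\|^2+(\gamma_2+\varepsilon)g+(\gamma_3+\varepsilon)v .
\]
The cases $k=0$ of \eqref{eq:stat} give $\|u_t^i\|\le L\|y_t^i-x_t^\star\|$ and $0\le\phi^i\le\frac L2\|y_t^i-x_t^\star\|^2$. By induction over the probes, each variable is bounded in terms of the original part of $\zeta_0$, uniformly in $J$. That part is therefore nonzero, and we normalize it to norm one.

A diagonal subsequence of the Gram matrices and scalars converges. The limit defines stationary data for all $t\in\mathbb Z$ and all probes, in the Hilbert space $H$ that they span. The probe points of each round are dense in $H$. By \eqref{eq:stat}, their values and gradients extend continuously to an $m$-strongly convex, $L$-smooth function $f_t$ on $H$. The twins give $|f_{t+1}-f_t|\le v$ and $\|\nabla f_{t+1}-\nabla f_t\|^2\le g$ on all of $H$.

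Restrict the losses to the finite-dimensional span of the states, minimizers and original gradients of $T$ rounds. This preserves the run and these bounds. Step~1 gives $v>0$. The regret exceeds $\gamma_1\cS_T+\gamma_2\cG_T+\gamma_3\cV_T$ by at least $\varepsilon vT$, while $\|\txi_1\|\le1$. This contradicts \eqref{eq:three} for large $T$.
\end{proof}

\section{Conclusion}\label{sec:end}

Function variation enters the interpolation conditions for smooth, strongly convex functions as a single additive term. For the linear algorithms covered here, this makes automated regret analysis exact in the limit: the dimension-free cost of variation is the smallest first moment of a feasible multiplier. For Nesterov's method, short memory misses this cost by a power of the condition number. Our results do not cover a fixed dimension or variation measured only on a constraint set. Optimizing the exact trade-off over algorithms also remains open.

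\appendix

\subsection{Linear convergence from the certificate}

We use the homotopy argument of \cite{megretski}. Call $\tau\in[m,L]$ \emph{good} if the algorithm converges linearly, uniformly over the $m$-strongly convex, $\tau$-smooth losses. By Assumption~\ref{as:fix}, $m$ is good.

If $\tau$ is good, \eqref{eq:strong} applies to these constant losses and gives $\epsilon\sum_t\|\txi_t\|^2\le\mu\|\txi_1\|^2$. So $\|\txi_t\|\le\frac14\|\txi_1\|$ for some $t\le J:=\lceil16\mu/\epsilon\rceil$.

Let $f$ be $m$-strongly convex and $\tau'$-smooth with $\tau<\tau'\le L$, and put $\theta=(\tau-m)/(\tau'-m)$. The function $\hat f=\theta f+(1-\theta)\frac m2\|\cdot-x^\star\|^2$ is $\tau$-smooth, has the same minimizer, and satisfies
\[
\|\nabla f(x)-\nabla\hat f(x)\|\le(\tau'-\tau)\|x-x^\star\| .
\]
Over $J$ rounds, the runs on $f$ and $\hat f$ differ by at most $c(\tau'-\tau)\|\txi_1\|$, with $c$ independent of $\tau,\tau',f,d$. If $\tau'-\tau\le1/(4c)$, the error on $f$ halves within $J$ rounds from every state. Its growth per round is bounded, so $\tau'$ is good. Finitely many such steps reach $L$.

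\subsection{Convex terms as limits of constraints}

Let $h$ be convex and Lipschitz. For $\Lambda>0$, consider the set $\cX=\{(x,r):\Lambda r\ge h(x)\}$ and the losses $f_t(x)+\Lambda r+\frac m2r^2$. They have the same function variation as the $f_t$. Since $B\iota=0$ and $D\iota=0$, moving $\Lambda r$ from the loss to the indicator does not change the states or query points. The cone channels then evaluate proximal maps of $h_\Lambda=\Lambda r+\mathcal I_\cX$.

The subgradients of $h_\Lambda$ are $(\theta u,\Lambda(1-\theta))$ with $u\in\partial h(x)$ and $\theta\ge0$, where $\theta>0$ requires $\Lambda r=h(x)$. On bounded inputs the proximal points are bounded as $\Lambda\to\infty$, because $h_\Lambda(x,r)\ge h(x)$ with equality at $(0,h(0)/\Lambda)$. Hence $\Lambda(1-\theta)$ is bounded and $\theta\to1$. For large $\Lambda$ the proximal point thus satisfies $\Lambda r=h(x)$, and its $x$-part tends to the proximal point of $h$. The same argument applies to the minimizers.

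Start the added coordinate at zero. By induction over channels and rounds, any finite run converges to the run on $f_t+h$, and the added coordinate tends to zero. The errors, the path length and the regrets from the second round on converge as well. Regret bounds and linear convergence estimates that are uniform over constrained problems therefore hold for $f_t+h$.

\end{document}
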